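# Sanctioning Reputation Mechanisms When Refunded Clients Keep the Service

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reputation mechanism of Jurca and Faltings (2007), a provider can avoid a negative report by admitting failure and refunding the client. In their model the refund cancels the service, but a haircut or a hotel night cannot be handed back. We ask what a reputation for honest reporting is worth when the refunded client keeps some or all of the service. The provider and the client are equally patient, and the client is committed to honesty with probability $\mu\in(0,1)$ and is rational otherwise. We consider all perfect Bayesian equilibria in public strategies, assuming that a negative report costs the provider more than the price of the service.

If an undeserved refund hurts the client, the rate of false records vanishes in every equilibrium as the players become patient. If it benefits her, the worst-case rate stays positive, however severe the penalty. In this second case, and for penalties above an explicit threshold, we compute the limit set of equilibrium payoffs in closed form for every $\mu$. Below a critical prior, the rational client can be held to her outside option. In the pizza delivery example of Jurca and Faltings, the critical prior is about $0.85$.

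## 1. Introduction

Online markets discipline providers through the feedback of their clients. The operator of the market rarely observes the transactions, so it has to rely on reports that clients may have no interest in making truthfully.

Jurca and Faltings (2007) propose a remedy for clients who return to the same provider. The provider speaks first: he may confess a failure and refund the price. If he claims success and the client disagrees, both are penalized. A rational client may accept her fine in order to be taken for someone who always reports the truth. Once the provider expects honest reports, he works hard and confesses his accidents.

Their model contains an assumption that is easy to overlook. A refunded client receives a payoff of zero even if the service was good, because the transaction is rolled back. Yet the motivating examples include a barber, a hotel and a pizza delivery. In these markets a refunded client often keeps what she received. An undeserved refund is then a gift, and she would like to obtain it.

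At first sight this should not weaken her position. A cooperative provider never refunds good service, so the cooperative outcome is unchanged. So is his best response to an honest reporter. We have only raised one of the client's payoffs.

We show that the change can remove her protection entirely. Let $u$ be the value of good service, $r$ the refund she receives, and $w$ the value she keeps after a refund.

Our first result concerns $r+w<u$. Here any positive probability of honest commitment drives all equilibrium payoffs to the cooperative ones as the players become patient, and the rate of false records goes to zero. The proof adapts an argument of Atakan and Ekmekci (2012), and the result serves as our benchmark.

Our main result concerns $r+w>u$. A rational client can now gain by revealing herself and collecting undeserved refunds. This prospect is a credible threat against the provider, and it can make him stall a client who behaves honestly. Stalling in turn persuades rational clients to give up their reputation and tolerate cheating. For every prior, and for every penalty above an explicit threshold, we determine exactly which payoffs patient players can obtain. The answer is given by a single elementary integral and depends on neither of the two penalties.

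Section 2 reviews earlier work. Sections 3 and 4 describe the market and the repeated game. Section 5 proves the benchmark and Section 6 the main result. Section 7 draws the consequences for design, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Related Work

Dellarocas (2005) studies sanctioning mechanisms under the assumption that feedback is honest. Miller, Resnick and Zeckhauser (2005) elicit honest feedback by comparing the reports of different clients, and Witkowski (2010) extends this approach to moral hazard by introducing a committed seller type. Goodrich and Kerschbaum (2011) counter feedback extortion by escrowing and sampling reports.

We take the mechanism and the honest commitment type from Jurca and Faltings (2007). Their reputation bound counts the low quality deliveries that an honest reporter must endure. In the equilibria we construct she endures none. She is harmed by low effort followed by a confession, which the mechanism does not punish.

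The classical reputation bounds of Fudenberg and Levine (1989) and Schmidt (1993) require the informed player to be much more patient than her opponent. With equal patience, Cripps and Thomas (1997) show that reputation effects can fail when the prior is small. In their construction the normal type reveals herself gradually, and punishes an opponent who best responds to the commitment type too early. We use both ideas. Chan (2000) and Cripps and Thomas (2003) obtain folk theorems for small priors.

Positive results with equal patience are due to Cripps, Dekel and Pesendorfer (2005) and to Atakan and Ekmekci (2012, 2015). They require, among other things, that commitment gives the informed player her highest individually rational payoff. In our game, honest reporting has this property when $r+w<u$ and loses it when $r+w>u$.

The closest work on fixed priors is that of Pęski (2008, 2014). He describes the payoffs of equally patient players in games with privately known payoffs by a general geometric construction, which alternates periods of play with partial revelation. Our equilibria have the same structure. His theorems concern simultaneous moves with observed actions, and do not cover a sequential stage game with hidden effort. For such a game we obtain a closed formula valid at every prior, with a direct converse whose error is of order $1-\delta$. We know of no earlier analysis of retained service in this mechanism.

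## 3. The Setting

A client (she) repeatedly needs a service. In each round she either plays $out$ and buys from a reliable outside provider at price $p(1+\rho)$, or plays $in$ and pays $p$ to the online provider (he). High quality $q_1$ is worth $u>p$ to her, and low quality $q_0$ is worth nothing.

The provider privately chooses his effort. Low effort $e_0$ is free and produces $q_0$. High effort $e_1$ costs $c>0$ and produces $q_1$ with probability $\alpha\in(0,1)$. He sees the quality, and then either delivers the service as a success ($d$) or confesses ($l$).

After $d$, the client sees the quality and publicly reports $1$ or $0$. The report $0$ costs her $\varepsilon>0$ and costs the provider $\bar\varepsilon$.

After $l$, the mechanism records neutral feedback and the provider forfeits the price. The client receives a refund $r\in(0,p]$, and the mechanism keeps any remainder. If the quality was high, she retains a value $w\in[0,u]$. When $w>0$ she sees the quality after a confession as well. When $w=0$ our results hold whether or not she does. The original mechanism is the case $r=p$, $w=0$.

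We add the constant $p-r$ to all the client's payoffs. Before effort costs and penalties, the payoffs are then:

| Outcome | Client | Provider |
|---|---|---|
| $out$ | $v=u-r-p\rho$ | $0$ |
| $q_1$ delivered | $u-r$ | $p$ |
| $q_0$ delivered | $-r$ | $p$ |
| $q_1$ confessed | $w$ | $0$ |
| $q_0$ confessed | $0$ | $0$ |

The provider *cooperates* if he exerts high effort, delivers $q_1$ and confesses $q_0$. The client *conforms* if she plays $in$ and reports truthfully. Together these strategies give the expected payoffs
$$a=\alpha(u-r),\qquad b=\alpha p-c .$$
We assume throughout that
$$0<v<a,\qquad b>0,\qquad \bar\varepsilon>p. \tag{1}$$
Cooperation is then the provider's unique best response to a conforming client.

### 3.1 Examples

The pizza delivery of Jurca and Faltings has $p=r=1$, $u=2$, $\rho=0.2$, $c=0.8$, $\alpha=0.99$, $\varepsilon=0.01$ and $\bar\varepsilon=2.5$. Hence $a=0.99$, $b=0.19$ and $v=0.8$. If the courier takes a refunded pizza away, then $w=0$. If he leaves it, then $w=2$.

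Haircuts, hotel nights and answers to database queries all have $w=u$. A subscription that is cancelled and refunded after partial use has $0<w<u$.

## 4. Behavior and Beliefs

### 4.1 Faults and False Records

Under any strategies, the expected payoffs of a round equal $(a,b)$ minus the expected losses from the following *faults*.

| Fault | Client's loss | Provider's loss |
|---|---|---|
| $out$ | $a-v$ | $b$ |
| low effort | $a$ | $b$ |
| confessing $q_1$ | $u-r-w$ | $p$ |
| delivering $q_0$ | $r$ | $-p$ |
| reporting $0$ | $\varepsilon$ | $\bar\varepsilon$ |

Both players have discount factor $\delta$. Lifetime payoffs and losses are normalized by the factor $1-\delta$.

A record is *false* if it is positive after $q_0$, or negative or neutral after $q_1$. The *rate of false records* is
$$\gamma=(1-\delta)\sum_{t\ge0}\delta^t\Pr[\text{the record of round }t\text{ is false}].$$

### 4.2 Equilibria

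With probability $\mu$ the client is *honest* and always conforms. Otherwise she is *normal* and maximizes her payoff. A move that does not conform *reveals* her, and the provider's belief that she is honest drops to zero forever. Conforming moves update this belief by Bayes' rule, and nothing else changes it.

An *equilibrium* is a perfect Bayesian equilibrium in public strategies. Moves depend only on what both players have observed, except that the choice between $d$ and $l$ may also depend on the current effort and quality. The provider and the normal client must act optimally after every history.

A *checkpoint* is the start of a round, or the moment just after $in$, at a history where the client is unrevealed. At a checkpoint we write:

- $x$ for the odds of normal to honest, so that the client is honest with probability $1/(1+x)$;
- $V$ for the normal client's continuation payoff;
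- $U$ for the provider's continuation payoff, averaged over the two types.

The initial odds are $X=(1-\mu)/\mu$. If the normal client conforms with probability $\pi$, a conforming move changes the odds from $x$ to $x'=\pi x$. The odds at checkpoints therefore never exceed $X$, and
$$\Pr[\text{conform}]=\frac{1+x'}{1+x},\qquad \Pr[\text{reveal}]=\frac{x-x'}{1+x}. \tag{2}$$

We use two simple equilibria. In *breakdown*, a revealed client always plays $out$. If she enters, the provider plays $e_0$ and delivers whatever he has, and she reports $1$. This repeats the backward induction solution of the stage game and gives $(v,0)$.

In the *cooperative equilibrium*, both types conform, the provider cooperates, and revelation triggers breakdown. By (1), this is an equilibrium at any odds when $\delta$ is close to 1.

**Proposition 1.** *In every equilibrium:*

1. *$V\ge v$ at the start of every round;*
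2. *$(1+x)U-b\ge -x(1-\delta)\bar\varepsilon$ at every checkpoint;*
3. *$U=b$ and $V\ge a$ at every checkpoint with $x=0$.*

**Proof.** The client can play $out$ forever, which gives the first claim.

For the second, let the provider cooperate until the client reveals herself, and play $e_0l$ afterwards. Against the honest type he earns $b$. Against the normal type he earns a nonnegative expected amount before penalties, and is penalized at most once.

If $x=0$, he can earn $b$ in every round and never more, and only cooperation achieves this. So he always cooperates on his equilibrium path, and the normal client obtains $a$ by conforming. $\square$

## 5. Reputation When Refunds Do Not Pay

When $r+w<u$, every fault hurts the client. A client with a good reputation can then neither reward nor punish the provider by much. This is the principle used by Atakan and Ekmekci (2012). We give a short version that allows for hidden effort.

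**Theorem 1.** *Assume (1) and $r+w<u$. For every $\mu\in(0,1)$ there is a constant $C$ such that, for every $\delta$, every equilibrium satisfies*
$$|V-a|\le C(1-\delta),\qquad |U-b|\le C(1-\delta),\qquad \gamma\le C(1-\delta).$$

**Proof.** Choose $\lambda\ge1$ such that, for each fault, the provider's loss is at most $\lambda$ times the client's in absolute value. Against a conforming client, delivering $q_0$ and reporting $0$ always occur together. The provider then loses at least $\kappa$ times what the client loses, where
$$\kappa=\min\left\{\frac ba,\ \frac p{u-r-w},\ \frac{\bar\varepsilon-p}{r+\varepsilon}\right\}>0 .$$

Fix an equilibrium, and put $K=8\lambda/\kappa$ and $\tau=(1-\delta)(\varepsilon+\bar\varepsilon)$. Let $\Lambda$ be the least number such that $\Lambda\ge\tau$ and $a-V\le\Lambda e^{Kx}$ at all checkpoints. It is finite because payoffs are bounded.

Take a checkpoint with odds $x$, and any provider strategy that follows the equilibrium after revelation. Write his payoff as $b-A+B$. Here $A\ge0$ is his expected loss in the rounds that the client enters unrevealed, computed as if her reports in those rounds were truthful. The term $B$ collects the effects of revelation.

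Suppose the client reveals herself with positive probability at a move where conforming would lead to odds $x'$. Revealing is then optimal for her. If the move is $out$, her loss from that point is at most $\Lambda e^{Kx'}$. If it is a false report, her discounted loss from the next round on is at most $\Lambda e^{Kx'}+(1-\delta)\varepsilon$, and the report changes the provider's current payoff by $(1-\delta)\bar\varepsilon$. In both cases the effect on the provider is at most
$$\lambda(\Lambda e^{Kx'}+\tau)\le2\lambda\Lambda e^{Kx'}$$
in absolute value.

Along any play against a conforming client, let $x=x_0\ge x_1\ge\cdots$ be the successive odds. By (2), revelation at her $k$th move has weight $(x_{k-1}-x_k)/(1+x)$. Averaging over such plays gives
$$(1+x)|B|\le2\lambda\Lambda\int_0^xe^{Ky}\,dy\le\frac\kappa4\Lambda e^{Kx}.$$

Let $M$ be the loss of a client who conforms forever against the provider's equilibrium strategy. That strategy has $(1+x)A\ge\kappa M$, whereas cooperating until revelation has $A=0$. Since the equilibrium strategy is optimal,
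$$a-V\le M\le\tfrac12\Lambda e^{Kx}.$$
This holds at every checkpoint, so $\Lambda=\tau$.

Both types therefore have an initial loss between $0$ and $\tau e^{KX}$. The provider's loss is at most $\lambda\tau e^{KX}$ in absolute value. Every false record costs the client at least $\min\{r,\varepsilon,u-r-w\}$, which bounds $\gamma$. $\square$

## 6. The Threat of Profitable Refunds

In this section and the appendices, the client's gain from an undeserved refund is positive:
$$s=r+w-u>0.$$
Note that $s\le r$. Also $w>0$, so the quality is always observed.

### 6.1 Payoffs After Revelation

Against a client who enters and always reports $1$, consider four strategies of the provider:

| Provider's strategy | Payoffs |
|---|---|
| low effort, deliver | $(-r,\ p)$ |
| high effort, always deliver | $(\alpha u-r,\ p-c)$ |
| cooperate | $(a,\ b)$ |
| high effort, always confess | $(\alpha w,\ -c)$ |

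Since $c/(\alpha u)<p/r\le p/s$, the broken line through these points lies on the graph of the decreasing concave function
$$P(V)=\min\left\{p-\frac{c(V+r)}{\alpha u},\ \ b+\frac pr(a-V),\ \ b-\frac ps(V-a)\right\}.$$

Every other stage payoff lies on or below this graph. The payoffs $(v,0)$ and $(0,0)$ are dominated by $(a,b)$. Confessing $q_1$ moves payoffs along the steepest slope of $P$, and negative reports lower both payoffs. By concavity, $U\le P(V)$ for any play with a normal client.

Let $F=\{(V,U):V\ge v,\ 0\le U\le P(V)\}$. The client's largest payoff in $F$ is $\overline V=a+bs/p>a$.

**Proposition 2.** *Suppose the client is known to be normal. Every interior point of $F$ has a neighborhood all of whose points are equilibrium payoffs for all $\delta$ close enough to 1.*

**Sketch of Proof.** Visible deviations trigger breakdown. Effort is rewarded by moving continuation payoffs along the tangents of a small disc, as in Fudenberg, Levine and Maskin (1994). Appendix A gives the details, including optimality within a round. $\square$

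### 6.2 The Equilibrium Payoffs

Define
$$H(V)=\int_V^a\frac{b}{y\,P(y)}\,dy\quad\text{for }0<V\le a,\qquad H(V)=0\quad\text{for }V\ge a.$$
On $(0,a]$, $H$ decreases continuously and strictly from $\infty$ to $0$. For $x\ge0$, let $V_x\in(0,a]$ solve $H(V_x)=x$. The integral is elementary: where $P(y)=A-By$, an antiderivative is $(b/A)\ln\big(y/P(y)\big)$.

Finally, let
$$E(\mu)=\Big\{(V,U):\ V\ge v,\quad \mu b\le U\le\mu b+\big(1-\mu-\mu H(V)\big)P(V)\Big\}.$$

**Theorem 2.** *Assume (1) and $r+w>u$, and let $\mu\in(0,1)$. Every point of $E(\mu)$ is a limit of equilibrium payoffs as $\delta\to1$. If moreover*
$$\bar\varepsilon\ \ge\ p+\frac{(r+\varepsilon)\,b}{v}, \tag{3}$$
*then the set of equilibrium payoffs $(V,U)$ converges to $E(\mu)$ in Hausdorff distance.*

The integral has a simple explanation. A provider who cooperates too early can be held to about $b/(1+x)$, because the normal client will gladly reveal herself and take all his profit in refunds. Now suppose that a normal client who expects $V$ gives in with a small probability, lowering the odds by $dx$. This is worth up to $P(V)\,dx/(1+x)$ to the provider. In return for it he accepts a delay that shrinks both payoffs by the fraction $P(V)\,dx/b$. Thus $H(V)$ is the total amount of odds needed to push the client from $a$ down to $V$.

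For the proof we use the function
$$\Phi(x,V)=\begin{cases}\big(x-H(V)\big)P(V),&V\ge V_x,\\[2pt] b\,(V/V_x-1),&V\le V_x.\end{cases}$$
It is concave in $V$. Indeed, its slope is $b/V_x$ below $V_x$, then $b/V+(x-H(V))P'(V)$ up to $a$, and then $-xp/s$, and this slope never increases. Since $\Phi(x,V)<0$ for $V<V_x$,
$$E(\mu)=\{(V,U):V\ge v,\ \ 0\le(1+X)U-b\le\Phi(X,V)\}. \tag{4}$$
In particular, $E(\mu)$ is compact and convex. Its interior is nonempty because $\Phi(X,a)=Xb>0$.

**Proposition 3.** *Every interior point of $E(\mu)$ with $V\ne a$ is a limit of equilibrium payoffs as $\delta\to1$.*

**Sketch of Proof.** For $V>a$, the normal client reveals herself at once. For $V<a$, we work backwards from the cooperative equilibrium at odds $0$. We alternately prepend a move at which the normal client randomizes and a phase in which the provider stalls with $e_0l$. The odds required form a Riemann sum for $H(V)$. The full proof is in Appendix B. $\square$

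**Proposition 4.** *Assume (3). For every $\mu\in(0,1)$ there is a constant $C$ such that, for all $\delta\ge1/2$, every equilibrium satisfies*
$$(1+X)U-b\le\Phi(X,V)+C(1-\delta).$$

**Sketch of Proof.** Up to a controlled error, the inequality $(1+x)U-b\le\Phi(x,V)$ is preserved when we step back over a move of the client. When we step back over a move of the provider, concavity shrinks any violation by the factor $\delta$. The errors accumulate with the total change in odds, which is at most $X$, and so they do not grow with the number of rounds. The full proof is in Appendix C. $\square$

**Proof of Theorem 2.** The points in Proposition 3 are dense in the compact set $E(\mu)$. So all of $E(\mu)$ is uniformly approached by equilibrium payoffs. Under (3), Propositions 1 and 4 show that every limit point of equilibrium payoffs satisfies the inequalities in (4). Payoffs are bounded, so Hausdorff convergence follows. $\square$

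**Corollary 1.** *Assume (1), $r+w>u$ and $\mu\in(0,1)$, and let $\delta\to1$.*

1. *The worst equilibrium rate of false records has lower limit at least $(1-\mu)b/p$.*
2. *Under (3), the normal client's worst equilibrium payoff tends to $\max\{v,V_X\}<a$. This equals her outside option exactly when*
$$\mu\le\mu_c=\frac1{1+H(v)}.$$
3. *Under (3), the limit of the provider's best equilibrium payoff exceeds $b$ exactly when $\mu<ap/(ap+br)$.*

**Proof.** The point $(\overline V,\mu b)$ belongs to $E(\mu)$. The only fault that benefits the client is a false confession, which brings her $s$. To approach $\overline V$, the normal client must therefore receive false confessions at a limiting rate of at least $(\overline V-a)/s=b/p$.

The second claim follows from (4).

For the third, $E(\mu)$ contains a point with $U>b$ exactly when $\Phi(X,V)>Xb=\Phi(X,a)$ for some $V\ge v$. The function $\Phi(X,\cdot)$ is concave and decreases beyond $a$. The condition is thus that its left slope at $a$, which is $b/a-Xp/r$, be negative. $\square$

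Let us return to the pizza delivery, and let the client keep the refunded pizza. Condition (3) holds for every $\bar\varepsilon\ge1.24$. Integration gives $H(0.8)\approx0.1735$, so $\mu_c\approx0.852$. The worst limit payoffs of the normal client are:

| Prior $\mu$ | $0.99$ | $0.95$ | $0.90$ | $0.85$ or less |
|---|---|---|---|---|
| Pizza taken back | $0.99$ | $0.99$ | $0.99$ | $0.99$ |
| Pizza kept | $0.980$ | $0.935$ | $0.871$ | $0.80$ |

Take $\mu=0.4$. The slope of $\Phi(X,\cdot)$ is already negative at $v$. The provider's best point in $E(\mu)$ is therefore unique and holds the client to $0.8$, while he earns about $0.221$ instead of $0.19$. Selecting a Pareto-optimal point of $E(\mu)$ does not protect her.

In our construction of this point, the client gives in at the outset with probability close to $1-\mu/\mu_c\approx0.53$. The payoffs that follow are close to $(v,P(v))$. They can only be produced by delivering almost always, with low quality about one time in ten. Thus about $5.3\%$ of the discounted rounds end in a false positive report, whatever the value of $\bar\varepsilon$.

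## 7. Discussion and Future Work

The two theorems give a design rule: *a confession should return less to the client than she gives up*, that is, $r<u-w$. Stronger penalties are no substitute when $r>u-w$. The equilibria of Proposition 3 exist for every $\bar\varepsilon>p$, and no negative report is filed along their paths.

The transition is abrupt. Once $r+w>u$, the client's worst payoff in Corollary 1 no longer depends on $w$. For sufficiently patient players, a tiny profit from undeserved refunds lowers this payoff as much as a large one.

Following the rule can be cheap. Suppose that a refunded pizza client retains $w=1.5$, and that $\mu\le0.85$. With a full refund, her worst limit payoff is $0.8$. Now let the provider still forfeit the price, but let only $r=0.4$ reach her. Theorem 1 applies, and in the original units her payoff tends to $0.984$ in every equilibrium. The mechanism withholds only $0.006$ per round on average. For a service that is fully consumed, however, $w=u$ and no positive refund satisfies the rule. Such markets need a different instrument.

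Our results have limits. We do not treat the boundary $r+w=u$. When (3) fails, we prove only that all of $E(\mu)$ can be approached, and other payoffs may be possible too. Theorem 2 concerns patient players, so its numbers are not predictions for short relationships. Finally, we allow a single commitment type. Profitable refunds suggest a second one, a client committed to demanding them, whose effect remains to be studied.

## 8. Conclusions

When a refunded client may keep the service, the value of a reputation for honest reporting depends on whether she profits from an undeserved refund. If she loses from it, even a small probability of honest commitment makes the feedback of patient players reliable. If she profits, the worst-case rate of false records stays positive. For penalties satisfying (3), the limit payoffs are then exactly $E(\mu)$, and at priors up to $\mu_c$ her reputation guarantees her no more than her outside option.

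## Appendix A. Proof of Proposition 2

Let $o$ be an interior point of $F$. Choose $R>0$ such that the closed disc of radius $2R$ around $o$ lies in the interior of $F$. Let $W$ be the concentric closed disc of radius $R$.

Call $out$ and the four profiles tabulated in Section 6.1 *plans*. The convex hull of their payoffs contains $F$. So for each unit vector $n=(n_C,n_P)$ we can choose a plan whose payoff $g$ satisfies
$$n\cdot g\ge n\cdot o+2R.$$
For $n$ near $(0,1)$ we can choose low effort with delivery, and for $n$ near $(0,-1)$ we can choose $out$. Plans with high effort are then used only when $|n_C|$ is bounded away from zero. For those plans put
$$t(q)=\frac c\alpha\big(\mathbf 1[q=q_1]-\alpha\big)\left(-\frac{n_P}{n_C},\,1\right),$$
and put $t=0$ for the others. The vector $t$ is uniformly bounded, is orthogonal to $n$, and has mean zero under the plan.

Let $\eta=(1-\delta)/\delta$. In state $y\in W$, take $n=(y-o)/|y-o|$, or any $n$ if $y=o$. The players follow the corresponding plan and move to the state
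$$y'=y+\eta\,(y-g+t).$$
Then $y=(1-\delta)g+\delta\,\mathbb E y'$.

We have $n\cdot(y-g+t)\le-R$, and $|y-g+t|\le L$ for a constant $L$. Hence
$$|y'-o|^2\le|y-o|^2-2\eta R\,|y-o|+\eta^2L^2 .$$
The right side is convex in $|y-o|$. For small $\eta$ it is at most $R^2$ at both endpoints $0$ and $R$. So $y'\in W$, and play from state $y$ yields the payoff $y$.

Any visible departure from the plan triggers breakdown immediately, including for the rest of the current round. The appearance of $q_1$ under a low effort plan counts as such a departure. All points of $W$ exceed $(v,0)$ by a fixed margin in both coordinates, while a departure gains $O(1-\delta)$ in the current round. Visible departures are therefore unprofitable for $\delta$ close to 1.

It remains to check effort. Unprescribed high effort causes breakdown with probability $\alpha$ and otherwise only wastes $c$. Omitting prescribed effort saves $(1-\delta)c$, does not raise revenue, and lowers the discounted continuation payoff by $\delta\eta c=(1-\delta)c$. Neither deviation is profitable, and the one-shot deviation principle completes the proof. $\square$

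## Appendix B. Proof of Proposition 3

Call $(V,U)$ *attainable* at odds $x$ if there are equilibria with initial odds $x$, one for each $\delta$ close to 1, whose payoffs $(V_\delta,U_\delta)$ tend to $(V,U)$. Call it attainable *with entry* if, in addition, the normal client plays $in$ with probability one in the first round. The cooperative equilibrium makes $(a,b)$ attainable with entry at odds $0$.

*Step 1: full revelation.* If $(V,U_1)$ is interior to $F$ and $V>a$, then
$$\left(V,\ \frac{b+xU_1}{1+x}\right)$$
is attainable at any odds $x>0$.

Let the normal client play $out$, followed by an equilibrium with payoff $(V,U_1)$ from Proposition 2. After $in$ the odds are $0$, and the cooperative equilibrium is played. She prefers $out$ because $(1-\delta)v+\delta V>a$ for $\delta$ close to 1.

*Step 2: partial revelation.* Suppose $(V,U)$ is attainable with entry at odds $x'$, that $x>x'$, and that $(V,U_1)$ is interior to $F$. Then
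$$\left(V,\ \frac{(1+x')U+(x-x')U_1}{1+x}\right)$$
is attainable at odds $x$.

Let the normal client enter with probability $x'/x$. After $in$ the odds are $x'$, and the given equilibrium continues. After $out$, Proposition 2 supplies an equilibrium with payoff
$$\left(\frac{V_\delta-(1-\delta)v}{\delta},\ \frac{U_1}\delta\right).$$
Both moves give the client exactly $V_\delta$. The provider's payoff follows from (2).

*Step 3: stalling.* Suppose $(V,U)$ is attainable at odds $x>0$. If $\beta\in(0,1)$ satisfies $\beta V>v$ and $(1+x)\beta U>b$, then $(\beta V,\beta U)$ is attainable with entry at odds $x$.

Step 1, with $U_1$ small, provides a *threat* equilibrium at odds $x$. Its limit payoff is below $\beta U$ for the provider and above $a$ for the client.

Choose integers $N=N(\delta)\ge1$ with $\delta^N\to\beta$. For $N$ rounds both types conform and the provider plays $e_0l$, so the odds stay at $x$. The given equilibrium then starts. During these $N$ rounds, revelation triggers breakdown. In the absence of revelation, a delivery or an observation of $q_1$ starts the threat equilibrium in the next round. If the provider deviates to high effort, he delivers $q_1$ and confesses $q_0$.

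The continuation payoffs in this phase are at least $\delta^N(V_\delta,U_\delta)$. By revealing herself, on or off the path, the client loses an amount bounded away from zero and gains only $O(1-\delta)$. The same holds for a provider who delivers $q_0$. High effort triggers the threat with probability $\alpha$, so it is unprofitable too. Once $q_1$ has been produced, the threat follows either decision, and delivery is optimal. The profile is therefore an equilibrium for $\delta$ close to 1.

*Step 4: iteration.* Let $(V^*,U^*)$ be interior to $E(\mu)$. Then $v<V^*<\overline V$ and
$$b<(1+X)U^*<b+\big(X-H(V^*)\big)P(V^*). \tag{5}$$
If $V^*>a$, apply Step 1 with $U_1=((1+X)U^*-b)/X$.

If $V^*<a$, take a partition $V^*=y_0<\dots<y_m=a$ and a number $\theta\in(0,1)$. Put $Y_m=b$, and $Y_k=b+\theta$ for $k<m$. Define $x_m=0$ and
$$x_k=x_{k+1}+\frac{Y_k\,y_{k+1}/y_k-Y_{k+1}}{(1-\theta)P(y_{k+1})}>x_{k+1}.$$

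We claim that $\big(y_k,\,Y_k/(1+x_k)\big)$ is attainable with entry at odds $x_k$. This holds for $k=m$. To pass from $k+1$ to $k$, apply Step 2 with $U_1=(1-\theta)P(y_{k+1})$, and then Step 3 with $\beta=y_k/y_{k+1}$. Step 3 applies because $y_k>v$ and $Y_k>b$.

Summing the increments gives
$$x_0=\frac{b+\theta}{1-\theta}\sum_{k=0}^{m-1}\frac{y_{k+1}-y_k}{y_kP(y_{k+1})}+\frac{\theta}{(1-\theta)b}.$$
As $\theta$ and the mesh tend to zero, $x_0\to H(V^*)$ and $Y_0\to b$. By (5), we can fix them so that $x_0<X$ and
$$U_1=\frac{(1+X)U^*-Y_0}{X-x_0}\in\big(0,P(V^*)\big).$$
A last application of Step 2 attains $(V^*,U^*)$ at odds $X$. $\square$

## Appendix C. Proof of Proposition 4

Put $K=1+ap/(br)$. The first two steps establish properties of $\Phi$, and the remaining steps apply them to an equilibrium.

*Step 1: dependence on the odds.* For $0\le x'\le x$ and $V>0$,
$$\Phi(x,V)-\Phi(x',V)\ \ge\ (x-x')\Big(P(V)-K\max\{0,-\Phi(x',V)\}\Big). \tag{6}$$

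Take $y\in[x',x]$. If $V>V_y$, then $\partial_y\Phi(y,V)=P(V)$. If $V<V_y$, then $dV_y/dy=-V_yP(V_y)/b$ gives $\partial_y\Phi(y,V)=VP(V_y)/V_y$.

In the second case put $h=1-V/V_y$. On $(-\infty,a]$ the slope of $P$ is at least $-p/r$, so
$$P(V)-\partial_y\Phi(y,V)=P(V)-P(V_y)+hP(V_y)\le h\left(\frac prV_y+P(V_y)\right)\le hKb.$$
Also $V_y\le V_{x'}$, so $hb\le-\Phi(x',V)$. Integrating over $y$ proves (6).

*Step 2: supporting lines.* For every $x\ge0$ and $V\ge v$ there is an affine function $\ell\ge\Phi(x,\cdot)$, with $\ell(V)=\Phi(x,V)$, such that
$$(1+x)g_P-b\le\ell(g_C) \tag{7}$$
for every expected stage payoff $(g_C,g_P)$ that the provider can generate against a conforming client.

Suppose first that $V\ge a$. Let $Q$ be the third affine function in the definition of $P$, and take $\ell=xQ$. It agrees with $\Phi(x,\cdot)$ on $[a,\infty)$, so it is a supporting line by concavity. Inequality (7) follows from $g_P\le b$ and $g_P\le Q(g_C)$.

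Now suppose that $V<a$, and put $y=\max\{V,V_x\}\in[v,a]$. Let $Q$ be the affine piece of $P$ just to the left of $y$, and take
$$\ell(t)=b\,(t/y-1)+\big(x-H(y)\big)Q(t).$$
If $y=V_x$, this is the linear piece of $\Phi(x,\cdot)$. Otherwise it is the left tangent at $V$. In both cases it supports $\Phi(x,\cdot)$ at $V$.

Since $x\ge H(y)$ and $g_P\le Q(g_C)$, it suffices for (7) to show that
$$g_P\le\sigma g_C,\qquad\text{where }\sigma=\frac{b}{y\,(1+H(y))}.$$
We have $P\ge b$ on $(0,a]$, so $0\le H(y)\le\ln(a/y)\le a/y-1$. Hence $b/a\le\sigma\le b/v$.

Against a conforming client, the payoff of each pure strategy is $(0,0)$ or $(a,b)$, plus nonnegative multiples of $(s,-p)$ and $(-r-\varepsilon,\ p-\bar\varepsilon)$. All four vectors satisfy $g_P\le\sigma g_C$, the last by (3). This proves (7).

*Step 3: one revelation.* Fix an equilibrium, and put
$$\eta=\frac{1-\delta}\delta,\qquad\tau_1=X(1-\delta)\bar\varepsilon,\qquad\tau_2=\eta\left(\bar\varepsilon+\frac{\varepsilon p}s\right),\qquad\tau=\tau_1+\tau_2.$$
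At a checkpoint write $S=(1+x)U-b$. Proposition 1 gives $S\ge-\tau_1$.

For $\Lambda\ge\tau$, call a triple $(x,V,S)$ *$\Lambda$-good* if
$$S-\Phi(x,V)+\tau\le\Lambda e^{Kx}.$$
Every triple $(0,V,0)$ with $V\ge a$ is $\Lambda$-good.

Suppose that $(x',V,S')$ is $\Lambda$-good, with $V>0$ and $S'\ge-\tau_1$. Let $x\ge x'$ and $U_1\le P(V)+\tau_2$. We claim that $(x,V,S)$ is $\Lambda$-good for $S=S'+(x-x')U_1$.

Write $B=\Lambda e^{Kx'}$. The hypotheses give $\max\{0,-\Phi(x',V)\}\le B-\tau_2$. By (6) and $K\ge1$,
$$S-\Phi(x,V)+\tau\le B+(x-x')\big(\tau_2+K(B-\tau_2)\big)\le B\big(1+K(x-x')\big)\le\Lambda e^{Kx}.$$

From now on, let $\Lambda\ge\tau$ be the least number for which all checkpoints at the start of a round are $\Lambda$-good. It is finite because payoffs and odds are bounded. Fix such a checkpoint $(x,V,S)$, and let $x_1$ be the odds after $in$. We go through its round backwards. In Steps 4 and 5 we assume $x_1>0$.

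*Step 4: the report.* Fix the realized effort, the quality, and the choice between $d$ and $l$. Let $(g_C,g_P)$ be the payoff of the round if the client conforms. Write the players' conditional lifetime payoffs as
$$(1-\delta)g_C+\delta\hat V\qquad\text{and}\qquad(1-\delta)g_P+\delta\hat U,$$
and put $\hat S=(1+x_1)\hat U-b$. We show that $(x_1,\hat V,\hat S)$ is $\Lambda$-good.

After a confession, or if the client reports truthfully with probability one, this triple is the next checkpoint and there is nothing to prove.

Otherwise, let $(x',V',S')$ be the checkpoint after a truthful report, and let $(V^\circ,U^\circ)$ be the continuation payoff after a lie. Lying is optimal, so $\hat V\le V^\circ+\eta\varepsilon$. By (2), $\hat S=S'+(x_1-x')U_1$, where
$$U_1\le U^\circ+\eta\bar\varepsilon\le P(\hat V-\eta\varepsilon)+\eta\bar\varepsilon\le P(\hat V)+\tau_2.$$
If $x'>0$, the truthful report is also optimal, so $\hat V=V'$. If $x'=0$, Proposition 1 gives $S'=0$ and $\hat V\ge V'\ge a$. In both cases $(x',\hat V,S')$ is $\Lambda$-good, and Step 3 applies.

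*Step 5: the provider's move.* Since $x_1>0$, entering is optimal, so the client's payoff after $in$ is $V\ge v$. Take $\ell$ from Step 2 at $(x_1,V)$. Averaging over the provider's moves and the quality, the value $S^{in}$ after $in$ satisfies
$$\begin{aligned}S^{in}&=(1-\delta)\big((1+x_1)\,\mathbb Eg_P-b\big)+\delta\,\mathbb E\hat S\\&\le(1-\delta)\,\ell(\mathbb Eg_C)+\delta\,\ell(\mathbb E\hat V)+\delta\big(\Lambda e^{Kx_1}-\tau\big)\\&=\Phi(x_1,V)+\delta\big(\Lambda e^{Kx_1}-\tau\big).\end{aligned}$$
Thus $(x_1,V,S^{in})$ is $\Lambda'$-good, where $\Lambda'=\delta\Lambda+(1-\delta)\tau\ge\tau$.

*Step 6: entry.* The conclusion of Step 5 also holds when $x_1=0$, since then $S^{in}=0$ and $V\ge a$.

If $x_1=x$, then $S=S^{in}$. If $x_1<x$, playing $out$ is optimal and gives the client $V$. The provider's payoff $U_1$ from that move on is then at most $P(V)$, and (2) gives $S=S^{in}+(x-x_1)U_1$. By Step 3, $(x,V,S)$ is $\Lambda'$-good in either case.

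The checkpoint was arbitrary, so $\Lambda\le\delta\Lambda+(1-\delta)\tau$, which means $\Lambda=\tau$. At the start of the game we obtain
$$(1+X)U-b\le\Phi(X,V)+\tau\big(e^{KX}-1\big).$$
For $\delta\ge1/2$, $\tau$ is at most a constant times $1-\delta$. $\square$
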